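\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\def\smu{{\rm supp}\,\mu}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\J{\mathbf{J}}
\def\K{\mathbf{K}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\T{\mathbf{T}}
\def\I{\mathbf{I}}

\begin{document}

\title[Reading a measure from the bounds on its support]{Reading a measure from the moment bounds\\ on its support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lasserre's hierarchy produces nested intervals that exhaust the convex hull of the support of a measure. We show that (a) if the ratios of successive increments of the end points tend to one, then the essential support has at most one hole, which is centered; (b) if their logarithms are square summable, then the density is positive almost everywhere outside a centered interval and vanishes inside; and (c) a symmetric measure has full support and is regular in the sense of Stahl and Totik if and only if these logarithms tend to zero in absolute mean. Criteria of the same kind are given for the Nevai and Szeg\H{o} classes.
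\end{abstract}

\maketitle

\section{Introduction}

Locating the support of a measure from its moments is a basic inverse problem. Lasserre \cite{lasserre} computes the smallest box containing the support by treating each marginal separately. For a compactly supported measure $\mu$ on $\R$, step $d$ of his hierarchy solves two generalized eigenvalue problems and returns an interval $[a_d,b_d]$. As $d\to\infty$, the end points converge monotonically to those of the convex hull $[a^*,b^*]$ of $\smu$. The limit says nothing about what lies between $a^*$ and $b^*$, and in \cite{lasserre} the support itself is recovered only when it is known beforehand to be an interval.

The numbers $a_d$ and $b_d$ are the extreme zeros of an orthogonal polynomial; see de Klerk and Laurent \cite{deklerk}. They are also the extreme Ritz values of the Lanczos method. Much is known about their size and spacing for a given measure, e.g.\ from M\'at\'e et al.\ \cite{mnt} and Mastroianni and Totik \cite{mt}, and Scott \cite{scott} has shown how to delay their convergence. On the other hand, information about the interior of the support is usually drawn from {\it all} the zeros, as in the theory of Stahl and Totik \cite{st} and in the recent algorithm of Karapetyan et al.\ \cite{kara}. The work closest to ours is that of Pickmann et al.\ \cite{pickmann}, who reconstruct a finite Jacobi matrix from the extreme eigenvalues of its leading submatrices. It implies that every bounded, strictly nested sequence of intervals starting from a point is the output of the hierarchy for exactly one probability measure. But the reconstruction is recursive, and does not say what this measure looks like.

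This suggests the following question, which we have not found in the literature. Can one tell from the {\it way} in which $a_d$ and $b_d$ converge whether $\mu$ fills $[a^*,b^*]$, and whether it has a positive density there?

{\bf Contribution.}
One can, except for a single blind spot at the midpoint. The relevant quantity is
\begin{equation}
\label{rho}
\rho_d\,:=\,\left|\log\frac{b_{d+1}-b_d}{b_d-b_{d-1}}\right|+\left|\log\frac{a_d-a_{d+1}}{a_{d-1}-a_d}\right|,\qquad d\geq1.
\end{equation}

(a) If $\rho_d\to0$ then, up to isolated atoms, the support is $[a^*,b^*]$ minus one (possibly empty) open interval {\it with the same center}. If $\sum\rho_d^2<\infty$ then the set where the density is positive has this form too, up to a null set (Theorem \ref{th-hole}). Only compactness of the (infinite) support is assumed, and no rate of convergence is needed.

(b) For symmetric $\mu$, or under a local condition at the midpoint, we obtain the following dictionary (Theorem \ref{th-dict}), in which $\varepsilon_d=(b^*-b_d)+(a_d-a^*)$:
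\[\begin{array}{lcl}
\frac1N\sum_{d\leq N}\rho_d\to0&\longleftrightarrow&\mbox{$\mu$ is regular, with support $[a^*,b^*]$},\\[2pt]
\rho_d\to0&\longleftrightarrow&\mbox{$\mu$ is in the Nevai class},\\[2pt]
\sum_d(\rho_d^2+\varepsilon_d)<\infty&\longleftrightarrow&\mbox{$\mu$ is in the Szeg\H{o} class}.
\end{array}\]
In the last two lines, the implication from right to left also uses a separation condition on the extreme zeros, which holds for all doubling measures.

(c) None of these conditions can be dropped, and the exponent $2$ is optimal (Proposition \ref{sharp}). In particular, a central hole can be opened by changing only finitely many of the intervals $[a_d,b_d]$.

The main tool is an inequality which bounds the recurrence coefficients of $\mu$ from below in terms of the cross-ratio of four consecutive values $b_d$.

\section{Notation and definitions}

Let $\mu$ be a probability measure on $\R$ with infinite compact support; for a measure on $\R^n$, everything below applies to each such marginal. Since $\rho_d$ is invariant under affine maps, we take $[a^*,b^*]=[-1,1]$. Write $d\mu=w\,dx+d\mu_s$ with $\mu_s$ singular. The {\it essential support} of $\mu$ is $\smu$ without its isolated points. The {\it reflection} of $\mu$ is its image under $x\mapsto-x$, and $\mu$ is {\it symmetric} if it equals its reflection. The letters $c,C$ denote positive constants that may depend on $\mu$ and change from line to line.
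\vspace{0.1cm}

\paragraph{{\bf Jacobi matrix}}
The monic orthogonal polynomials of $\mu$ satisfy
\[P_{d+1}(x)=(x-\beta_d)P_d(x)-\alpha_d^2P_{d-1}(x),\qquad P_0=1,\quad P_{-1}=0,\]
with $\alpha_d>0$. Let $\J$ be the symmetric tridiagonal matrix with $\J(d,d)=\beta_d$ and $\J(d-1,d)=\alpha_d$, and let $\J_d$ be its block with indices $0,\ldots,d$. Then $\sigma(\J)=\smu$, the essential spectrum $\sigma_{\rm ess}(\J)$ is the essential support, and $P_{d+1}(x)=\det(x\I-\J_d)$. The zeros of $P_d$ and $P_{d+1}$ interlace strictly. The measure is symmetric if and only if all $\beta_d$ vanish.
\vspace{0.1cm}

\paragraph{{\bf The hierarchy}}
In \cite{lasserre}, $b_d$ is the least $b$ such that $\int(b-x)f^2d\mu\geq0$ for all real polynomials $f$ of degree at most $d$, and $a_d$ is defined symmetrically. In the orthonormal basis this constraint reads $b\I-\J_d\succeq0$. So $a_d$ and $b_d$ are the extreme eigenvalues of $\J_d$. We put
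\[e_d:=1-b_d,\qquad u_d:=b_d-b_{d-1}>0,\qquad m_d:=b_d-\beta_d .\]
Reflection exchanges $b_d$ and $-a_d$ and preserves $\rho_d$. Hence most estimates are written for $b_d$ only.
\vspace{0.1cm}

\paragraph{{\bf Right limits}}
A {\it right limit} of $\J$ is a tridiagonal matrix $\K$ on $\ell^2(\Z)$ with entries $\tilde\alpha_j=\lim_k\alpha_{d_k+j}$ and $\tilde\beta_j=\lim_k\beta_{d_k+j}$, where $d_k\to\infty$. Every sequence $d_k\to\infty$ has a subsequence that yields one, and $\sigma(\K)\subseteq\sigma_{\rm ess}(\J)$ by Weyl's criterion. We also use two deeper facts.

(F1) If $w$ does not vanish a.e., then $\inf\alpha_d>0$ (Dombrowski \cite{dom}), and the support of $w\,dx$ is contained in the spectrum of every right limit (Last and Simon \cite{ls}).

(F2) Suppose that $\inf\alpha_d>0$ and that $(\alpha_{d+2}-\alpha_d)$ and $(\beta_{d+2}-\beta_d)$ are in $\ell^2$, so that all right limits have period $2$. Then $\log w$ is integrable on every compact interval on which the discriminants of all right limits take values in $(-2,2)$ (Last and Lukic \cite[Theorem 1.2]{ll}).

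For $|\gamma|\leq1$, let $\K_\gamma$ have entries $\tilde\beta_j=(-1)^j\gamma$ and $\tilde\alpha_j=\frac12\sqrt{1-\gamma^2}$. Its spectrum is
\[E_\gamma:=\{x\in\R\::\:|\gamma|\leq|x|\leq1\},\]
and for $|\gamma|<1$ its discriminant is $4(x^2-\gamma^2)/(1-\gamma^2)-2$.
\vspace{0.1cm}

\paragraph{{\bf Verblunsky coefficients}}
Let $\hat\mu$ be the conjugation invariant measure on the unit circle whose image under $x=\cos\theta$ is $\mu$. Its monic orthogonal polynomials satisfy $\Phi_{k+1}=z\Phi_k-t_k\Phi_k^*$, where $\Phi_k^*(z)=z^k\Phi_k(1/z)$ and $t_k\in(-1,1)$. With $t_{-1}:=-1$ and $D_0:=0$, put
\[U_d:=\tfrac12(1-t_{2d-1})(1-t_{2d}),\qquad D_{d+1}:=\tfrac12(1+t_{2d})(1+t_{2d+1}),\qquad d\geq0.\]
The Geronimus relations \cite[\S13.1]{simon} can be written
\begin{equation}
\label{ger}
1-\beta_d=U_d+D_d,\qquad \alpha_{d+1}^2=U_dD_{d+1}.
\end{equation}
They give $P_{d+1}(1)/P_d(1)=U_d$ by induction, as well as
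\begin{equation}
\label{prod}
\prod_{j=1}^d4\alpha_j^2\,=\,2(1+t_{2d-1})\prod_{k=0}^{2d-2}(1-t_k^2)
\end{equation}
and, for finitely supported vectors $\xi$,
\begin{equation}
\label{form}
\langle\xi,(\I-\J)\xi\rangle=\sum_{j\geq0}\left(\sqrt{U_j}\,\xi_j-\sqrt{D_{j+1}}\,\xi_{j+1}\right)^2.
\end{equation}
Reflection changes the sign of each $t_{2d}$ and preserves each $t_{2d+1}$. For $d\geq1$ let $\tau_d:=\sum_{k=2d-1}^{2d+2}|t_k|$. Each of $U_d$, $U_{d+1}$, $D_{d+1}$ is within $\tau_d$ of $\frac12$.
\vspace{0.1cm}

\paragraph{{\bf Three classes of measures}}
We call $\mu$ {\it regular on $[-1,1]$} if $(\alpha_1\cdots\alpha_d)^{1/d}\to\frac12$. Equivalently, $\smu=[-1,1]$ and $\mu$ is regular in the sense of \cite{st}. The {\it Nevai class} is defined by $\alpha_d\to\frac12$ and $\beta_d\to0$. The {\it Szeg\H{o} class} is defined by $\int_{-1}^1(1-x^2)^{-1/2}\log w\,dx>-\infty$, which by Szeg\H{o}'s theorem is equivalent to $(t_k)\in\ell^2$; see \cite{simon}.

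\section{Main result}

We first recall that the output of the hierarchy obeys no constraint other than nesting. The next statement, in which $[a^*,b^*]$ is not normalized, is the infinite version of the result of \cite{pickmann}.

\begin{prop}
\label{coord}
Let $\cdots<a_2<a_1<a_0=b_0<b_1<b_2<\cdots$ be bounded. Exactly one compactly supported probability measure has these numbers as its bounds.
\end{prop}
\begin{proof}
Necessarily $\beta_0=b_0$. Once $\J_{d-1}$ is known, we need
\[x=\beta_d+\alpha_d^2\,P_{d-1}(x)/P_d(x)\qquad\mbox{for }x=a_d\mbox{ and }x=b_d.\]
The quotient is negative at $a_d$ and positive at $b_d$. So this linear system has a unique solution $(\beta_d,\alpha_d^2)$, and $\alpha_d^2>0$. By interlacing, $a_d$ and $b_d$ are the extreme zeros of $P_{d+1}$. The resulting matrix $\J$ is bounded, and therefore has a unique spectral measure.
\end{proof}

\subsection{A cross-ratio inequality}
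For fixed $d$, let $b_d=x_0>x_1>\cdots>x_d$ be the eigenvalues of $\J_d$, and let $\delta_d$ be the last basis vector. Define
\[G_d(x):=\alpha_{d+1}^2\frac{P_d(x)}{P_{d+1}(x)}=\alpha_{d+1}^2\langle\delta_d,(x\I-\J_d)^{-1}\delta_d\rangle=\sum_{j=0}^d\frac{\omega_j}{x-x_j},\]
where $\omega_j>0$, and let $r_d(x)$ be the same sum without the term $j=0$. The recurrence gives, for $d\geq1$,
\begin{equation}
\label{rec}
\frac{\alpha_{d+1}^2}{G_d(x)}=x-\beta_d-G_{d-1}(x),\qquad G_{d-1}(b_d)=m_d>0.
\end{equation}
Finally, put
\[s_d:=\frac{u_d}{u_d+u_{d+1}},\qquad
\kappa_d:=s_{d-2}(1-s_{d-1})=\frac{(b_{d-2}-b_{d-3})(b_d-b_{d-1})}{(b_{d-1}-b_{d-3})(b_d-b_{d-2})}.\]

\begin{lem}
\label{cross}
For every $d\geq1$,
\begin{equation}
\label{ratio}
\frac{\omega_0}{u_d}=r_d(b_{d-1}),\qquad\frac{\omega_0}{u_{d+1}}=m_{d+1}-r_d(b_{d+1}),
\end{equation}
and for every $d\geq3$,
\begin{equation}
\label{key}
\alpha_d^2\,\geq\,\kappa_d\,m_{d-1}\,m_d.
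\end{equation}
\end{lem}
\begin{proof}
The identities (\ref{ratio}) say that $G_d(b_{d-1})=0$ and $G_d(b_{d+1})=m_{d+1}$. As $x_1<b_{d-1}$, the function $r_d$ is positive and decreasing on $[b_{d-1},\infty)$. Adding the two identities therefore gives $m_{d+1}\leq\omega_0(1/u_d+1/u_{d+1})$, that is, $\omega_0/u_{d+1}\geq s_dm_{d+1}$. Next, by (\ref{rec}),
\[\frac{\alpha_{d+2}^2}{m_{d+2}}=u_{d+2}+G_d(b_{d+1})-G_d(b_{d+2})
\geq\frac{\omega_0}{u_{d+1}}-\frac{\omega_0}{u_{d+1}+u_{d+2}}=\frac{\omega_0}{u_{d+1}}(1-s_{d+1}).\]
Combining the two estimates yields (\ref{key}) at the index $d+2$.
\end{proof}

Observe that $|s_d-\frac12|\leq\rho_d$ and $4s_d(1-s_d)\geq\cosh^{-2}(\rho_d/2)$. In particular,
\begin{equation}
\label{kprod}
\prod_{d=3}^N4\kappa_d\,\geq\,\frac14\prod_{d=1}^{N-1}4s_d(1-s_d)\,\geq\,\frac14\exp\Big(-\sum_{d=1}^{N-1}\min(\rho_d,\rho_d^2)\Big).
\end{equation}

\subsection{Holes in $\smu$}
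When $\rho_d\to0$, the cross-ratio $\kappa_d$ tends to $\frac14$. This is the critical value in the theory of chain sequences (see Chihara \cite[Chapter III]{chihara}), and so the constraint $\|\J\|\leq1$ forces asymptotic equality in (\ref{key}).

\begin{lem}
\label{rigid}
Let $\K$ be a right limit of $\J$ along $(d_k)$, and suppose that $\rho_{d_k+j}\to0$ as $k\to\infty$ for every $j\in\Z$. Then $\K=\K_\gamma$ for some $\gamma\in[-1,1]$.
\end{lem}
\begin{proof}
We have $\|\K\|\leq1$. Applying (\ref{key}) to $\mu$ and to its reflection gives
\begin{equation}
\label{two}
4\tilde\alpha_j^2\geq(1-\tilde\beta_{j-1})(1-\tilde\beta_j),\qquad
4\tilde\alpha_j^2\geq(1+\tilde\beta_{j-1})(1+\tilde\beta_j),\qquad j\in\Z.
\end{equation}
Suppose that $|\tilde\beta_j|=1$ for some $j$. Then $\|\K\|\leq1$ forces $\tilde\alpha_j=\tilde\alpha_{j+1}=0$, and (\ref{two}) forces $\tilde\beta_{j\pm1}=-\tilde\beta_j$. By induction, $\K=\K_{\pm1}$.

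Otherwise let $\eta_j:=\tilde\alpha_j[(1-\tilde\beta_{j-1})(1-\tilde\beta_j)]^{-1/2}-\frac12\geq0$ and $\xi_j:=\max(0,1-|j|/N)$. Testing $\I-\K\succeq0$ on the vector $(\xi_j(1-\tilde\beta_j)^{-1/2})$ gives
\[2\sum_j\eta_j\xi_{j-1}\xi_j\leq\frac12\sum_j(\xi_j-\xi_{j-1})^2=\frac1N.\]
Letting $N\to\infty$ shows that the first inequality in (\ref{two}) is an equality for all $j$. By reflection, so is the second. Subtracting them gives $\tilde\beta_{j-1}+\tilde\beta_j=0$, and then $4\tilde\alpha_j^2=1-\tilde\beta_0^2$.
\end{proof}

\begin{thm}
\label{th-hole}
Let $\underline\gamma:=\liminf|\beta_d|$ and $\overline\gamma:=\limsup|\beta_d|$.

{\rm (i)} If $\rho_d\to0$ then the essential support of $\mu$ is $E_{\underline\gamma}$.

{\rm (ii)} If $\sum\rho_d^2<\infty$ then $\{w>0\}=E_{\overline\gamma}$ up to a set of Lebesgue measure zero, and $\log w$ is locally integrable on $\{\overline\gamma<|x|<1\}$.

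In particular, if $\mu$ is symmetric then $\smu=[-1,1]$ in case {\rm (i)}, and $w>0$ a.e.\ on $[-1,1]$ in case {\rm (ii)}.
\end{thm}
\begin{proof}
(i) By Lemma \ref{rigid}, every right limit is some $\K_\gamma$ with $\underline\gamma\leq|\gamma|\leq\overline\gamma$, and both extreme values of $|\gamma|$ occur. Hence $E_{\underline\gamma}\subseteq\sigma_{\rm ess}(\J)$ and $\beta_{d-1}+\beta_d\to0$. Write $\J=\A+\B$, where $\B$ is the diagonal part. The nonzero entries of $\A\B+\B\A$ are $\alpha_d(\beta_{d-1}+\beta_d)$, so this operator is compact. Therefore $\sigma_{\rm ess}(\J^2)=\sigma_{\rm ess}(\A^2+\B^2)\subseteq[\underline\gamma^2,\infty)$, which gives the reverse inclusion.

(ii) If $\overline\gamma=1$ then $\inf\alpha_d=0$, and $w=0$ a.e.\ by (F1). So let $\overline\gamma<1$. Then $\alpha_d\geq c$ and $m_d\geq c$ for $d\geq1$. By (\ref{key}),
\[\eta_j:=\frac{\alpha_j}{\sqrt{m_{j-1}m_j}}-\sqrt{\kappa_j}\,\geq\,0,\qquad j\geq3.\]
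We first prove that $(\eta_j)\in\ell^2$. As $b_d$ may converge arbitrarily slowly, we use the inequalities $b_N\I-\J_N\succeq0$ on windows where $b_d$ is nearly constant.

Let $\nu$ be the finite measure with mass $u_j+\rho_j^2+j^{-2}$ at each integer $j\geq1$. Put
\[L_d:=\sup\{L>0\::\:L^2\,\nu([d-L,d+L])\leq1\},\qquad W_d:=[d-L_d,d+L_d].\]
Then $|L_{d+1}-L_d|\leq1$ and
\begin{equation}
\label{window}
\nu({\rm int}\,W_d)\,\leq\,L_d^{-2}\,\leq\,\nu(W_d).
\end{equation}
Moreover $L_d\to\infty$ because $\nu(\{j\})\to0$, and $L_d\leq d/2$ for large $d$ because $\nu(\{j\})\geq j^{-2}$.

Fix a large $d_0$ and let $d\geq d_0$. Let $\xi_j=1$ for $|j-d|\leq L_d/3$ and $\xi_j=0$ for $|j-d|\geq L_d/2$, with $\xi$ affine in between. Test $b_N\I-\J_N\succeq0$, where $N=d+\lfloor L_d/2\rfloor$, on the vector $(\xi_j/\sqrt{m_j})$. Since $\kappa_j=s_{j-2}(1-s_{j-1})$, the result is
\[2\sum_j\eta_j\xi_{j-1}\xi_j\leq\sum_j\left(\sqrt{s_{j-2}}\,\xi_{j-1}-\sqrt{1-s_{j-1}}\,\xi_j\right)^2+\sum_j\frac{b_N-b_j}{m_j}\,\xi_j^2.\]
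Each nonzero square in the first sum on the right is at most $C(L_d^{-2}+\rho_{j-2}^2+\rho_{j-1}^2)$. In the second sum, $b_N-b_j\leq L_d^{-2}$ whenever $\xi_j\neq0$. So by (\ref{window}) the right-hand side is at most $C/L_d$. As $\eta_j\geq0$,
\[\sum_{|j-d|\leq L_d/4}\eta_j^2\,\leq\,\Big(\sum_{|j-d|\leq L_d/4}\eta_j\Big)^2\,\leq\,CL_d^{-2}.\]
Divide by $L_d$ and sum over $d\geq d_0$. If $|d-j|\leq L_j/5$ then $\frac45L_j\leq L_d\leq\frac65L_j$ and $|d-j|\leq L_d/4$. Hence for large $j$, the term $\eta_j^2$ receives a total weight at least $c$, and it suffices to show that $\sum L_d^{-3}<\infty$.

Choose $d_1,d_2,\ldots\geq d_0$ successively, so that $L_{d_i}$ is minimal subject to $W_{d_i}$ being disjoint from the windows already chosen. Since $L_d\to\infty$, every $W_d$ with $d\geq d_0$ meets some $W_{d_i}$ with $L_{d_i}\leq L_d$, and then $|d-d_i|\leq2L_d$. Thus, by (\ref{window}),
\[\sum_{d\geq d_0}L_d^{-3}\leq\sum_{i\geq1}\sum_{d\in\Z}\max\Big(L_{d_i},\frac{|d-d_i|}{2}\Big)^{-3}\leq C\sum_{i\geq1}L_{d_i}^{-2}\leq C\sum_{i\geq1}\nu(W_{d_i})<\infty.\]

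So $(\eta_j)\in\ell^2$. The sequences $(\sqrt{\kappa_j}-\frac12)$ and $(u_j)$ are also in $\ell^2$, and the same holds for the reflected measure. It follows that both
\[4\alpha_j^2-(b_j-\beta_{j-1})(b_j-\beta_j)\quad\mbox{and}\quad4\alpha_j^2-(a_j-\beta_{j-1})(a_j-\beta_j)\]
are in $\ell^2$. Their difference is $(b_j-a_j)(\beta_{j-1}+\beta_j-a_j-b_j)$, so the last factor is in $\ell^2$. Taking its increments gives $(\beta_{j+2}-\beta_j)\in\ell^2$, and then the first expression gives $(\alpha_{j+2}-\alpha_j)\in\ell^2$. By (F2), $\log w$ is locally integrable on $\{\overline\gamma<|x|<1\}$. By (F1), $w=0$ a.e.\ outside $E_{\overline\gamma}$.
\end{proof}

For instance, suppose that $1-b_d$ and $1+a_d$ each have an expansion
\[c_1d^{-\lambda}+c_2d^{-\lambda-1}+o(d^{-\lambda-1}),\qquad c_1,\lambda>0,\quad c_2\in\R,\]
possibly with different parameters. Then (i) applies. If the remainders are $O(d^{-\lambda-2})$ then $\rho_d=O(1/d)$ and (ii) applies. Hence no measure whose essential support has an off-center hole admits such expansions at both ends, however small the hole and however smooth the measure elsewhere.

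\subsection{From the measure to the increments}
For the converse direction we introduce
\[Y_d:=G_d(1)-G_d(1+e_d).\]
Since $G_d(1)=D_{d+1}$, we have $0<Y_d<2$. We say that $\mu$ is {\it separated} if the second largest eigenvalue $x_1=x_1(d)$ of $\J_d$ satisfies
\[\liminf_{d\to\infty}\frac{1-x_1}{1-b_d}>1,\]
and the same holds for the reflection of $\mu$. Every doubling measure\footnote{This means that $\mu(2W)\leq C\mu(W)$ for all intervals $W\subseteq[-1,1]$, where $2W$ has the same center as $W$ and twice its length.} on $[-1,1]$ is separated. Indeed, by \cite{mt}, the zeros of $P_d$ together with $\pm1$ are then spaced at distances comparable to $1/d$ in the variable $\arccos x$.

\begin{lem}
\label{direct}
{\rm (a)} If $t_k\to0$ then $Y_d\to0$. In all cases, for every $p\geq2$ and $N\geq1$,
\[\sum_{d=1}^NY_d^p\,\leq\,C_p\Big(1+\sum_{d=1}^N(\tau_d^p+e_d^{p/2})\Big).\]

{\rm (b)} For every $d\geq1$,
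\[\frac{u_{d+1}}{u_d}\geq1-4\tau_d-8Y_d\qquad\mbox{and}\qquad\frac{u_{d+1}}{u_d}\geq\frac{\alpha_d^2\alpha_{d+1}^2}{16}.\]

{\rm (c)} If $t_k\to0$ and $\mu$ is separated, then $u_{d+1}/u_d=1+O(\tau_d+Y_d+e_d)$.
\end{lem}
\begin{proof}
(a) Let $Z:=e_d+Y_{d-1}\leq4$. As $e_d<e_{d-1}$, we have $G_{d-1}(1+e_d)\geq D_d-Y_{d-1}$. So (\ref{rec}) and (\ref{ger}) give $G_d(1+e_d)\geq U_dD_{d+1}/(U_d+Z)$, that is,
\[Y_d\leq\frac{D_{d+1}Z}{U_d+Z}.\]
If $\tau_d\leq\frac14$ then $\frac14\leq U_d+Z\leq5$ and $Y_d\leq3Z$, and therefore
\[Y_d-Z\leq\frac{Z(2\tau_d-Z)}{U_d+Z}\leq\frac{2\tau_d^2-Z^2/2}{U_d+Z}\leq8\tau_d^2-\frac{Y_d^2}{90}.\]
Consequently
\begin{equation}
\label{riccati}
Y_d-Y_{d-1}+Y_d^2/90\,\leq\,C(\tau_d^2+e_d),
\end{equation}
and this also holds when $\tau_d>\frac14$, because $Y_d<2$. If $t_k\to0$, taking upper limits in (\ref{riccati}) gives $Y_d\to0$. For the second assertion, multiply (\ref{riccati}) by $Y_d^{p-2}$ and sum over $d$. By convexity, $(p-1)Y_d^{p-2}(Y_d-Y_{d-1})\geq Y_d^{p-1}-Y_{d-1}^{p-1}$, which telescopes. One concludes with Young's inequality.

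(b) Since $e_d\leq1-x_j$ for all $j$,
\begin{equation}
\label{Y}
Y_d=\sum_{j=0}^d\frac{\omega_je_d}{(1-x_j)(1+e_d-x_j)}\geq\frac{e_d}{2}\sum_{j=0}^d\frac{\omega_j}{(1-x_j)^2}.
\end{equation}
In particular $\omega_0/e_d\leq2Y_d$, and so $D_{d+1}-2Y_d\leq r_d(1)\leq D_{d+1}$. By (\ref{ratio}) and (\ref{ger}),
\begin{equation}
\label{quot}
\frac{u_{d+1}}{u_d}=\frac{r_d(b_{d-1})}{U_{d+1}+D_{d+1}-e_{d+1}-r_d(b_{d+1})},
\end{equation}
where the denominator is positive and at most $m_{d+1}\leq2$. As $r_d$ decreases, the quotient is at least $(D_{d+1}-2Y_d)/(U_{d+1}+2Y_d)$, and the first bound follows. The quotient is also at least $r_d(b_{d-1})/2\geq\frac14\sum_{j\geq1}\omega_j$. This gives the second bound, because
\[\alpha_d^2\alpha_{d+1}^2\leq\alpha_{d+1}^2\|(\J_d-b_d\I)\delta_d\|^2=\sum_{j\geq1}\omega_j(x_j-b_d)^2\leq4\sum_{j\geq1}\omega_j.\]

(c) By (\ref{ratio}) and (a), for large $d$ we have $u_d\leq2Y_de_d/(D_{d+1}-2Y_d)=o(e_d)$. So $e_{d-1}/e_d\to1$. Separation now gives $b_{d-1}-x_j\geq c(1-x_j)$ for all $j\geq1$ and large $d$. Hence, by (\ref{Y}), for $x\in[b_{d-1},1]$,
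\[0\leq r_d(x)-r_d(1)\leq\sum_{j\geq1}\frac{\omega_je_{d-1}}{(b_{d-1}-x_j)(1-x_j)}\leq CY_d.\]
Both values of $r_d$ in (\ref{quot}) are thus $D_{d+1}+O(Y_d)$, and the result follows.
\end{proof}

\subsection{Recognizing the regular, Nevai and Szeg\H{o} classes}
By Theorem \ref{th-hole}, it remains to rule out a hole at the midpoint. We use one of the following conditions.

(M) Either $\mu$ is symmetric, or $0$ belongs to the support of $w\,dx$.

(M$'$) Either $\mu$ is symmetric, or $\log w$ is integrable on some neighborhood of $0$.

Note that (M$'$) implies (M), and holds for every measure in the Szeg\H{o} class.

\begin{thm}
\label{th-dict}
{\rm (i)} If $\mu$ is regular on $[-1,1]$ then $\frac1N\sum_{d\leq N}\rho_d\to0$. Under {\rm (M)} the converse holds.

{\rm (ii)} If $\rho_d\to0$ and {\rm (M)} holds, then $\mu$ is in the Nevai class. Conversely, $\rho_d\to0$ for every separated measure in the Nevai class.

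{\rm (iii)} If $\sum(\rho_d^2+\varepsilon_d)<\infty$ and {\rm (M$'$)} holds, then $\mu$ is in the Szeg\H{o} class. Conversely, if $\mu$ is in the Szeg\H{o} class then $\sum\varepsilon_d<\infty$, and if it is also separated then $\sum\rho_d^2<\infty$.
\end{thm}
\begin{proof}
(i) Let $\mu$ be regular on $[-1,1]$, and put $h_k:=-\log(1-t_k^2)\geq t_k^2$. By (\ref{prod}), $\sum_{k\leq N}h_k=o(N)$. Hence $\sum_{d\leq N}(\tau_d^2+Y_d^2)=o(N)$ by Lemma \ref{direct}(a), and the set of $d$ with $\tau_d+Y_d>\frac1{16}$ has density zero. Let $g_d$ be the negative part of $\log(u_{d+1}/u_d)$. Outside that set, $g_d\leq C(\tau_d+Y_d)$ by the first bound in Lemma \ref{direct}(b). On that set we use the second bound. Together with (\ref{ger}) and $1\pm t\geq(1-t^2)/2$, it gives
\[g_d\leq C\Big(1+\sum_{k=2d-3}^{2d+1}h_k\Big),\qquad d\geq2.\]
So $\sum_{d\leq N}g_d=o(N)$. Since $u_{N+1}\leq2$,
\[\sum_{d=1}^N\left|\log\frac{u_{d+1}}{u_d}\right|=\log\frac{u_{N+1}}{u_1}+2\sum_{d=1}^Ng_d\leq o(N).\]
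Reflection takes care of the other term of $\rho_d$.

Conversely, let $\sum_{d\leq N}\rho_d=o(N)$. If $\mu$ is symmetric then $m_d=b_d\to1$, and (\ref{key}) and (\ref{kprod}) give $\liminf(\alpha_1\cdots\alpha_N)^{1/N}\geq\frac12$. The opposite inequality follows from (\ref{prod}). Now suppose that $0$ is in the support of $w\,dx$. The sequence $\sum_{j\geq1}2^{-|j-d|}\min(1,\rho_j)$ tends to zero in Ces\`aro mean, hence along a set $\Lambda$ of indices $d$ of density one. By Lemma \ref{rigid}, every right limit along $\Lambda$ is some $\K_\gamma$, and $\gamma=0$ by (F1). Thus $\alpha_d\to\frac12$ along $\Lambda$. Since $c\leq\alpha_d\leq1$ by (F1), regularity follows.

(ii) If $\rho_d\to0$ and (M) holds, then by Lemma \ref{rigid} and (F1) the only right limit is $\K_0$. So $\mu$ is in the Nevai class.

Conversely, let $\mu$ be in the Nevai class. By (\ref{ger}), $U_d$ is bounded away from zero and $U_d=1-\beta_d-\alpha_d^2/U_{d-1}$. Its upper and lower limits therefore solve $U=1-1/(4U)$, and so $U_d\to\frac12$. This holds for the reflection as well, whence $t_k\to0$. If $\mu$ is separated, Lemma \ref{direct}(a) and (c), applied to $\mu$ and its reflection, give $\rho_d\to0$.

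(iii) We begin with the converse. Let $(t_k)\in\ell^2$. In (\ref{form}), take $\xi_j=\sin(\pi j/n)$ for $n\leq j\leq2n$ and $\xi_j=0$ otherwise. This gives
\[e_{2n}\leq\frac{C}{n^2}+\frac Cn\sum_{j=n}^{2n}\tau_j^2,\qquad n\geq2.\]
So $\sum_k2^ke_{2^k}<\infty$, and $\sum e_d<\infty$ by monotonicity. If $\mu$ is separated, Lemma \ref{direct}(a) with $p=2$ and Lemma \ref{direct}(c) show that $(\log(u_{d+1}/u_d))\in\ell^2$. One concludes by reflection.

Now let $\sum(\rho_d^2+\varepsilon_d)<\infty$ and assume (M$'$). By (ii) and its proof, $\beta_d\to0$ and $t_k\to0$. Put $q_d:=U_d/(U_d+D_d)$. By (\ref{ger}) and (\ref{key}),
\[q_{d-1}(1-q_d)=\frac{\alpha_d^2}{(1-\beta_{d-1})(1-\beta_d)}\geq\kappa_d\Big(1-\frac{e_{d-1}}{1-\beta_{d-1}}\Big)\Big(1-\frac{e_d}{1-\beta_d}\Big)>0\]
for $d\geq3$. Multiplying these inequalities and using (\ref{kprod}), we find that the partial products of $4q_d(1-q_d)=1-(2q_d-1)^2$, $d\geq3$, are bounded away from zero. Therefore
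\[2(D_d-U_d)=2t_{2d-1}+(1+t_{2d-1})t_{2d-2}+(1-t_{2d-1})t_{2d}\]
is in $\ell^2$. By reflection, this remains true when the signs of $t_{2d-2}$ and $t_{2d}$ are changed. Hence $(t_{2d-1})\in\ell^2$ and $(t_{2d-2}+t_{2d})\in\ell^2$. If $\mu$ is symmetric then $t_{2d}=0$ and we are done.

In the remaining case, the density $\hat w$ of $\hat\mu$ with respect to $d\theta/2\pi$ has an integrable logarithm on $\Omega:=\{\theta:|\cos\theta|<\delta\}$ for some $\delta>0$. We use a computation of the kind found in higher-order Szeg\H{o} theorems \cite{sz}. Suppose that $S_n:=\sum_{k=0}^{n-1}t_k^2\to\infty$. Let $\varphi_n:=\Phi_n/\|\Phi_n\|$ and $F_n(\theta):=\log|\varphi_n(e^{i\theta})|^2$. All integrals below are taken against $d\theta/2\pi$. Recall from \cite{simon} that $\Phi_n^*$ has no zero in the closed unit disk, that $\|\Phi_n\|^2=\prod_{k=0}^{n-1}(1-t_k^2)$, and that $\int|\varphi_n|^{-2}=1$. Thus $\int F_n^-\leq1$ and, as $t_k\to0$,
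\begin{equation}
\label{mean}
\int F_n=-\sum_{k=0}^{n-1}\log(1-t_k^2)=S_n+o(S_n).
\end{equation}
With $B_k:=\Phi_k/\Phi_k^*$, the recurrence gives $\Phi_{k+1}^*/\Phi_k^*=1-t_kzB_k$ and
\[B_k(z)=-t_{k-1}-(1-t_{k-1}^2)\,t_{k-2}\,z+O(z^2),\qquad k\geq2.\]
Now $\int F_n\cos2\theta$ is the coefficient of $z^2$ in $\log\Phi_n^*$. Hence
\[\int F_n\cos2\theta=\sum_{k=2}^{n-1}\Big(t_kt_{k-2}(1-t_{k-1}^2)-\frac12t_k^2t_{k-1}^2\Big)+O(1)=-S_n+o(S_n),\]
where we have used $t_k\to0$ and $(t_k+t_{k-2})\in\ell^2$. Adding (\ref{mean}) gives $\int F_n\cos^2\theta=o(S_n)$. Since $\int F_n^-\leq1$, the integral of $F_n^+$ over the complement of $\Omega$ is $o(S_n)$. On the other hand, $\log y\leq y$ yields
\[\int_\Omega F_n\leq\int_\Omega|\varphi_n|^2\hat w-\int_\Omega\log\hat w\leq C.\]
This contradicts (\ref{mean}). So $(t_k)\in\ell^2$.
\end{proof}

We can now decide when the interval computed in \cite{lasserre} is the support. The next result applies, for example, to the marginals of the uniform probability measure on a compact semi-algebraic set with nonempty interior.

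\begin{cor}
Let $\mu$ be absolutely continuous, with $w>0$ a.e.\ on $\smu$. Then $\smu=[a^*,b^*]$ if and only if $(a^*+b^*)/2\in\smu$ and $\frac1N\sum_{d\leq N}\rho_d\to0$.
\end{cor}
\begin{proof}
If $w>0$ a.e.\ on $[-1,1]$ then $\mu$ is regular on $[-1,1]$, by the Erd\H{o}s--Tur\'an criterion \cite[\S4.1]{st}. If $0\in\smu$ then (M) holds. So both implications follow from Theorem \ref{th-dict}(i).
\end{proof}

\subsection{Sharpness}
The three examples below concern, in turn, the midpoint condition, the exponent $2$, and separation.

\begin{prop}
\label{sharp}
{\rm (a)} Let $\mu$ be symmetric and let $0<\gamma<1$. There is a measure with no mass on $(-\gamma,\gamma)$ whose bounds agree with those of $\mu$ for all large $d$, and even for all $d\geq1$ if $\gamma<b_1$.

{\rm (b)} There is a symmetric, purely singular measure with $\varepsilon_d=O(d^{-2})$ and $\sum\rho_d^p<\infty$ for every $p>2$.

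{\rm (c)} There is a symmetric measure in the Szeg\H{o} class with $\sup\rho_d=\infty$.
\end{prop}
\begin{proof}
(a) Choose $\gamma<b_1'<b_2'<\cdots$ with $b_d'=b_d$ for large $d$ (for all $d\geq1$ if $\gamma<b_1$). By Proposition \ref{coord}, there is a Jacobi matrix $\A$ whose bounds are $0$ for $d=0$ and $\pm\lambda_d$ for $d\geq1$, where $\lambda_d:=\sqrt{(b_d')^2-\gamma^2}$. By uniqueness its measure is symmetric, so $\A$ has zero diagonal and anticommutes with $\T:={\rm diag}((-1)^d)$. Then $\J':=\A+\gamma\T$ satisfies $(\J')^2=\A^2+\gamma^2\I$, and its spectrum omits $(-\gamma,\gamma)$. In the same way $\|\J_d'\|=b_d'$ for $d\geq1$. If $\psi$ is an eigenvector of $\A_d$ for $\lambda_d$, then $\J_d'$ acts on the span of $\psi$ and $\T_d\psi$ by the matrix
\[\left[\begin{array}{cc}\lambda_d&\gamma\\ \gamma&-\lambda_d\end{array}\right].\]
So its extreme eigenvalues are $\pm b_d'$.

(b) Let $t_k=0$ except for $t_{2\cdot j!-1}=(-1)^j\delta/\sqrt j$, $j\geq1$, where $\delta>0$ is small. The corresponding measure is symmetric and in the Nevai class, so its support is $[-1,1]$. It is purely singular by the theorem of Golinskii and Simon on sparse coefficients \cite[\S12.5]{simon}. That theorem gives this conclusion whenever $t_k\to0$, $(t_k)\notin\ell^2$, and the ratios of successive indices with $t_k\neq0$ tend to infinity.

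Let $v_{-1}:=0$ and $v_d:=\prod_{j=1}^d(1-t_{2j-1})/(1+t_{2j-1})$. The signs alternate, so $2^{-1/2}\leq v_d\leq2^{1/2}$ for all $d\geq0$ if $\delta$ is small. Substituting $\xi_j=\sqrt{v_{j-1}+v_j}\,f_j$ in (\ref{form}), the Rayleigh quotient of $\I-\J_d$ becomes
\[\sum_{j=0}^dv_j(f_j-f_{j+1})^2\Big/\sum_{j=0}^d(v_{j-1}+v_j)f_j^2,\qquad f_{d+1}=0.\]
For $\delta=0$ we have the arcsine law, and the two smallest eigenvalues are $1-\cos\frac{\pi}{2d+2}$ and $1-\cos\frac{3\pi}{2d+2}$. Their ratio tends to $9$. By the min-max principle, those of $\I-\J_d$ differ from them by a factor of at most $2$. So $\mu$ is separated and $e_d=O(d^{-2})$. As $(\tau_d)\in\ell^p$ for $p>2$, Lemma \ref{direct}(a) and (c) give $(\rho_d)\in\ell^p$.

(c) Let $\beta_j=0$. Let $\alpha_j=\frac12(1-n^{-3/2})$ if $n<j\leq3n$ for some $n=100^k$, $k\geq1$, and $\alpha_j=\frac12$ otherwise. Then $\smu=[-1,1]$ and $\prod4\alpha_j^2>0$, so $\mu$ is in the Szeg\H{o} class by (\ref{prod}).

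Fix a large $n=100^k$ and put $h:=n^{-3/2}$. For $3n\leq d\leq7n$, let $\lambda_d$ be the largest eigenvalue of the block of $\J$ with indices $2n+1,\ldots,d$. A block of size $l$ with all $\alpha_j=\frac12$ has largest eigenvalue $\cos\frac\pi{l+1}$. Row sums and monotonicity of the largest eigenvalue in the entries therefore give
\[\lambda_{3n+1}\leq1-\frac h2<1-\frac{C}{n^2}\leq b_{2n}\leq\cos\frac{\pi}{2n+2}<\cos\frac{\pi}{3n+2}\leq\lambda_{6n}.\]
The positive unit eigenvector $\psi$ of $\J_d$ satisfies $\psi_{j-1}+\psi_{j+1}\geq(2+h)\psi_j$ for $n<j<3n$. By the maximum principle, $\psi_{2n}\leq\zeta:=C\exp(-cn^{1/4})$. Splitting $\psi$ after the index $2n$, we obtain
\begin{equation}
\label{split}
0\leq b_d-\max(b_{2n},\lambda_d)\leq\zeta,\qquad3n\leq d\leq7n.
\end{equation}
Now let $d$ be the first index with $\lambda_d>b_{2n}$, so that $3n+2\leq d\leq6n$. By (\ref{split}), $u_{d-1}\leq\zeta$. Let $\chi$ be the positive unit eigenvector for $\lambda_d$, with $\chi_{2n}=\chi_{d+1}=0$. Since $1-h<\lambda_d<1$, it is convex on $[2n,3n]$ and concave on $[3n,d+1]$. Hence $\chi_j\leq Cn\chi_d$ for all $j$, and $\chi_d^2\geq cn^{-3}$. Compressing the next block to the span of $\chi$ and $\delta_{d+1}$ gives $\lambda_{d+1}\geq\lambda_d+\chi_d^2/4$. So $u_{d+1}\geq cn^{-3}-\zeta$ by (\ref{split}), and $\rho_{d-1}+\rho_d\geq\log(u_{d+1}/u_{d-1})\to\infty$ as $n\to\infty$.
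\end{proof}

To illustrate (a), take the arcsine law, for which $b_d=-a_d=\cos\frac{\pi}{2d+2}$ and $\rho_d=O(1/d)$. Keep every interval $[a_d,b_d]$ with $d\geq1$, and move only the initial point $a_0=b_0$ from $0$ to some $\gamma\in(0,1/\sqrt2)$. The new measure has no mass on $(-\gamma,\gamma)$. So the tail of the hierarchy cannot exclude the central hole, while by Theorem \ref{th-hole} it excludes all the others.

\begin{thebibliography}{99}
\bibitem{chihara} T.S. Chihara, {\it An Introduction to Orthogonal Polynomials}, Gordon and Breach, New York, 1978.
\bibitem{deklerk} E. de Klerk and M. Laurent, Worst-case examples for Lasserre's measure-based hierarchy for polynomial optimization on the hypercube, {\it Math. Oper. Res.} {\bf 45} (2020), 86--98.
\bibitem{dom} J. Dombrowski, Quasitriangular matrices, {\it Proc. Amer. Math. Soc.} {\bf 69} (1978), 95--96.
\bibitem{kara} R. Karapetyan, S. Ma, A. Wodecki and J. Mare\v{c}ek, On moment-based recovery of measures with atomic and continuous parts, arXiv:2605.21644, 2026.
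\bibitem{lasserre} J.B. Lasserre, Bounding the support of a measure from its marginal moments, {\it Proc. Amer. Math. Soc.} {\bf 139} (2011), 3375--3382.
\bibitem{ll} Y. Last and M. Lukic, $\ell^2$ bounded variation and absolutely continuous spectrum of Jacobi matrices, {\it Comm. Math. Phys.} {\bf 359} (2018), 101--119; arXiv:1702.05245.
\bibitem{ls} Y. Last and B. Simon, Eigenfunctions, transfer matrices, and absolutely continuous spectrum of one-dimensional Schr\"odinger operators, {\it Invent. Math.} {\bf 135} (1999), 329--367.
\bibitem{mt} G. Mastroianni and V. Totik, Uniform spacing of zeros of orthogonal polynomials, {\it Constr. Approx.} {\bf 32} (2010), 181--192.
\bibitem{mnt} A. M\'at\'e, P. Nevai and V. Totik, Asymptotics for the greatest zeros of orthogonal polynomials, {\it SIAM J. Math. Anal.} {\bf 17} (1986), 745--751.
\bibitem{pickmann} H. Pickmann, R.L. Soto, J. Ega\~na and M. Salas, An inverse eigenvalue problem for symmetrical tridiagonal matrices, {\it Comput. Math. Appl.} {\bf 54} (2007), 699--708.
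\bibitem{scott} D.S. Scott, How to make the Lanczos algorithm converge slowly, {\it Math. Comp.} {\bf 33} (1979), 239--247.
\bibitem{simon} B. Simon, {\it Orthogonal Polynomials on the Unit Circle}, Parts 1 and 2, Amer. Math. Soc., Providence, RI, 2005.
\bibitem{sz} B. Simon and A. Zlato\v{s}, Higher-order Szeg\H{o} theorems with two singular points, {\it J. Approx. Theory} {\bf 134} (2005), 114--129.
\bibitem{st} H. Stahl and V. Totik, {\it General Orthogonal Polynomials}, Cambridge University Press, Cambridge, 1992.
\end{thebibliography}

\end{document}
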